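\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Sharp comparison of the equilibrium and socially optimal thresholds in the observable Geo/Geo/1 queue with multiple working vacations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares selfish and socially optimal joining in the observable Geo/Geo/1 queue with multiple working vacations under a linear reward-cost structure. Let $\mu$ be the regular service rate, $\nu<\mu$ the vacation service rate and $\theta$ the vacation parameter. We first prove that a pair of thresholds maximizes the long-run average social benefit among all admission policies, and that the optimal busy-period threshold never exceeds the equilibrium one. We then prove that the vacation thresholds are ordered in the same way for all arrival rates, rewards and costs if and only if $\mu-\nu\le(1-\mu)(\nu+\theta/(1-\theta))$. Finally, we fix the service rates and let the reward-cost ratio grow. If $\nu/\mu>1-1/\sqrt2$, the ordering eventually holds for all arrival rates and all $\theta$. Otherwise, the asymptotic worst-case ratio of the optimal to the equilibrium vacation threshold is exactly $(\sqrt2-1)(\mu-\nu)/\nu$.

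\medskip\noindent
\emph{Keywords:} Geo/Geo/1 queue; Multiple working vacations; Equilibrium thresholds; Socially optimal admission; Naor's inequality
\end{abstract}

\section{Introduction}

Users of a congested service facility ignore the effect of their decisions on later users, so a manager needs to know whether joining should be discouraged or encouraged. Naor \cite{Naor} answered this question for the observable $M/M/1$ queue, where the socially optimal threshold is at most the equilibrium threshold. This relation is known as Naor's inequality. Yechiali \cite{Yechiali} and Lippman and Stidham \cite{LS} extended it by Markov decision methods, which are surveyed by Stidham \cite{Stidham}. Hassin and Snitkovsky \cite{HS} identified general properties that imply Naor's ordering of thresholds and gave examples in which it fails. An account of the field is given by Hassin and Haviv \cite{HH}.

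Working vacations, during which the server slows down, were introduced by Servi and Finn \cite{SF}. Tian et al.\ \cite{TML} analyzed the discrete-time $Geo/Geo/1$ version. In such a system a joining customer delays later customers, but he also helps to start or prolong a period of fast service. The direction of Naor's inequality is therefore in doubt.

Strategic behavior in vacation queues has been studied by many authors. Burnetas and Economou \cite{BE} treated setup times. Guo and Hassin \cite{GH} showed that under an $N$-policy the optimal arrival rate can lie on either side of the equilibrium rate. Zhang et al.\ \cite{ZWL} and Sun and Li \cite{SL} considered the $M/M/1$ queue with working vacations, and Avrachenkov and Yechiali \cite{AY} recently studied equilibria when the service rate follows an exogenous environment. The two works closest to ours are in discrete time. Yang et al.\ \cite[Theorem 3.1]{YHWL} computed the stationary distribution of the observable $Geo/Geo/1$ queue with multiple working vacations under a threshold strategy, assuming that the arrival rate is below the regular service rate. From the resulting social benefit they observed numerically that both equilibrium thresholds exceed the optimal ones. Yu and Alfa \cite{YA}, for a model with Bernoulli vacation interruptions, found that the order can be reversed during a vacation. Thus the possibility of a reversal is known. We are not aware of an earlier exact criterion for it in these models, or of a sharp bound on its size.

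In this paper, we obtain both for the observable model of \cite{YHWL}. The regular and vacation service rates satisfy $0<\nu<\mu<1$, the vacation parameter is $\theta$, and the arrival rate $p\in(0,1)$ is arbitrary. Write $n_e(j)$ and $n^*(j)$ for the equilibrium and socially optimal thresholds during a vacation ($j=0$) and a regular busy period ($j=1$), and $R/C$ for the reward-cost ratio. We prove three results.
\begin{enumerate}
\item[(1)] A threshold strategy maximizes the long-run average social benefit among all history-dependent policies, and $n^*(0)\le n^*(1)\le n_e(1)$ (Theorem~\ref{th:opt}).
\item[(2)] For given $\mu,\nu,\theta$, the inequality $n^*(0)\le n_e(0)$ holds for all $p,R,C$ if and only if a customer who finds the system empty expects to stay no longer than one who finds a single customer in regular service (Theorem~\ref{th:iff}).
\item[(3)] Fix $\mu,\nu$ and let $\Lambda=(\sqrt2-1)(\mu-\nu)/\nu$. If $\Lambda<1$, then $n^*(0)\le n_e(0)$ for all large $R/C$. If $\Lambda\ge1$, then $n^*(0)\le\Lambda n_e(0)+O(1+\sqrt{R/C})$, and the factor $\Lambda$ is best possible. Both bounds are uniform in $p$ and $\theta$ (Theorem~\ref{th:large}).
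\end{enumerate}
The first result follows the classical dynamic programming approach of \cite{Yechiali,LS,Stidham}. The second and third are the main contributions. They rest on a difference equation satisfied by the marginal values when the planner is indifferent at the vacation threshold.

The rest of the paper has five sections. Section 2 specifies the model. Section 3 gives the equilibrium thresholds and extends the stationary distribution of \cite{YHWL}. Section 4 solves the social optimization problem, Section 5 compares the thresholds, and Section 6 concludes.

\section{Description of the model}

We write $\bar x=1-x$ and $x^+=\max\{x,0\}$. The state at a slot boundary is $(n,j)$, where $n$ is the number of customers, $j=0$ indicates a working vacation and $j=1$ a regular busy period. The state space is
\[
\Omega=\{(0,0)\}\cup\{(n,j):n\ge1,\ j=0,1\}.
\]
Throughout, $0<p<1$, $0<\theta<1$ and $0<\nu<\mu<1$. A slot that starts in state $(n,j)$ consists of the following steps.
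\begin{enumerate}
\item[(1)] With probability $p$ a customer arrives. He observes $(n,j)$ and either joins or balks.
\item[(2)] If $n\ge1$, a service is completed with probability $\nu$ when $j=0$, and with probability $\mu$ when $j=1$.
\item[(3)] If the system is now empty, the next state is $(0,0)$. Otherwise a busy period continues, while a vacation gives way to a busy period with probability $\theta$.
\end{enumerate}
All these trials are independent, service is in order of arrival, and there is no reneging. This is the chain of \cite{YHWL}, with $\mu=\mu_b$ and $\nu=\mu_\nu$.

A customer receives $R>0$ when served and pays $C>0$ for each slot boundary at which he is present. An indifferent customer joins. The social benefit of an admission policy is the upper limit of the expected average of rewards minus costs per slot, starting from the empty state.

We use the notation
\[
\beta=\frac{\theta}{\bar\theta},\quad s=\beta+\nu,\quad \sigma=\frac\nu s,\quad
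\kappa=\frac{\mu-\nu}{s},\quad \rho=\frac p\mu,\quad \alpha=\frac{p\bar\mu}{\bar p\mu},
\]
and $[n]_x=1+x+\dots+x^{n-1}$. For any sequence $f$ we put
\[
\tilde f_n=\nu f_n+\bar\nu f_{n+1}.
\]

\section{The observable queues}

We begin with the mean sojourn time $W(n,j)$ of a customer who joins at $(n,j)$. Let $t_n$ be the mean remaining sojourn time of a customer who is in position $n$ just before step (3) of a vacation slot. Then $t_0=0$ and $t_n=\theta n/\mu+\bar\theta(1+\nu t_{n-1}+\bar\nu t_n)$. Hence $t_n=(n+e_n)/\mu$, where
\begin{equation}\label{eq:e}
e_n=\kappa[n]_\sigma=e_\infty(1-\sigma^n),\qquad e_\infty=\frac{\mu-\nu}{\beta},\qquad
se_n-\nu e_{n-1}=\mu-\nu .
\end{equation}
Conditioning on step (2) of the arrival slot, we get
\begin{equation}\label{eq:W}
W(0,0)=\frac{1+\kappa}{\mu},\qquad
W(n,0)=\frac{n+\bar\nu+\tilde e_n}{\mu},\qquad
W(n,1)=\frac{n+\bar\mu}{\mu}\qquad(n\ge1).
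\end{equation}
These quantities increase with $n$ and do not depend on the other customers' strategies. So in equilibrium a customer joins at $(n,j)$ exactly when $n\le n_e(j)$, where
\[
n_e(0)=\max\{n\ge0:W(n,0)\le R/C\},\qquad n_e(1)=\lfloor \mu R/C-\bar\mu\rfloor^+ ,
\]
and the maximum of the empty set is $-1$. Since $n/\mu\le t_n\le W(n,0)\le t_{n+1}\le(n+1)/\nu$, we have
\begin{equation}\label{eq:nebounds}
\nu R/C-2\le n_e(0)\le\mu R/C .
\end{equation}

\begin{remark}
The expression for $E[W(0)]$ in \cite[Section 3]{YHWL} equals the sum of the first two expressions in \eqref{eq:W}. They describe mutually exclusive cases, and we keep them separate.
\end{remark}

Next we find the stationary distribution. Suppose that customers join at $(n,j)$ with probability $q(n,j)$, and that $q(n,j)=0$ for $n\ge N$, where $N\ge1$. The probabilities of an upward and a downward step from $(n,j)$, $n\ge1$, are
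\[
u_{n0}=pq(n,0)\bar\nu,\quad v_{n0}=(1-pq(n,0))\nu,\quad
u_{n1}=pq(n,1)\bar\mu,\quad v_{n1}=(1-pq(n,1))\mu .
\]
Also $u_{00}=pq(0,0)$. The levels above $N$ are transient and $(0,0)$ is accessible from every state, so there is a unique stationary distribution $\pi$. The balance equations of the vacation states are
\begin{equation}\label{eq:bal}
(\beta+u_{n0}+v_{n0})\pi_{n0}=u_{n-1,0}\pi_{n-1,0}+v_{n+1,0}\pi_{n+1,0},\qquad 1\le n\le N .
\end{equation}
Solving them from $n=N$ downwards gives $\pi_{n0}=r_n\pi_{n-1,0}$, where
\begin{equation}\label{eq:r}
r_{N+1}=0,\qquad r_n=\frac{u_{n-1,0}}{\beta+u_{n0}+v_{n0}-v_{n+1,0}r_{n+1}} .
\end{equation}
The denominators are positive, because $v_{n+1,0}r_{n+1}\le u_{n0}$ by backward induction. Summing \eqref{eq:bal} from $n$ to $N$ gives $u_{n-1,0}\pi_{n-1,0}-v_{n0}\pi_{n0}=\beta\sum_{k\ge n}\pi_{k0}$. Equating the flows between the levels $n-1$ and $n$ then yields
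\[
v_{n1}\pi_{n1}=u_{n-1,1}\pi_{n-1,1}+\beta\sum_{k=n}^N\pi_{k0},
\]
where the first term on the right is absent for $n=1$. Iterating this relation, we obtain the following extension of \cite[Theorem 3.1]{YHWL}. It allows mixed and non-threshold strategies and does not require $\alpha<1$.

\begin{theorem}\label{th:stat}
Consider the observable queue under any strategy $q$ with $q(n,j)=0$ for $n\ge N$. With $r_n$ given by \eqref{eq:r}, the stationary probabilities for $1\le n\le N$ are
\[
\pi_{n0}=\pi_{00}\,r_1\cdots r_n,\qquad
\pi_{n1}=\pi_{00}\sum_{i=1}^n\frac{\beta}{v_{i1}}
\Big(\prod_{l=i+1}^n\frac{u_{l-1,1}}{v_{l1}}\Big)\sum_{k=i}^Nr_1\cdots r_k ,
\]
and $\pi_{00}$ is determined by normalization.
\end{theorem}

By Little's formula, the social benefit of such a strategy is
\begin{equation}\label{eq:Us}
U_s(q)=p\sum_{(n,j)\in\Omega}\pi_{nj}\,q(n,j)\,\big(R-CW(n,j)\big).
\end{equation}

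\section{The socially optimal strategy}

In this section we maximize the social benefit over all policies, which may randomize and use the whole past. Only $R/C$ affects the decisions, so we take $C=1$ in all remaining derivations and proofs. We will construct the optimal benefit $g$ and two sequences of marginal values. The number $\Delta_n$ will be the value of the $n$th customer in a busy period, and $K_n$ his value just before step (3) of a vacation slot.

We first treat the busy period. For a trial value $g\ge0$, put
\begin{equation}\label{eq:Delta}
A=\mu R-g,\qquad
\varphi_x=\frac{p}{\bar p\mu}\sum_{i\ge0}\alpha^i(A-\bar\mu-x-i)^+,\qquad
\Delta_x=\frac{A-x+\varphi_x}{\mu}.
\end{equation}
As functions of the real variable $x$, both $\varphi$ and $\Delta$ are convex and nonincreasing. Moreover $\Delta_x-\Delta_{x+1}\ge1/\mu$ and $\Delta_A=0$. For $n\ge1$ let $V(n,1)=\mu\Delta_n+\bar\mu\Delta_{n+1}$, so that
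\[
\mu V(n,1)=A-\bar\mu-n+\mu\varphi_n+\bar\mu\varphi_{n+1}.
\]
If $n\le A-\bar\mu$, then $\bar p\mu\varphi_n=p(A-\bar\mu-n)+p\bar\mu\varphi_{n+1}$. Otherwise $\varphi_n=\varphi_{n+1}=0$. Therefore
\begin{equation}\label{eq:V1}
\varphi_n=pV(n,1)^+\le p\Delta_n^+,\qquad V(n,1)\ge0\iff n\le A-\bar\mu .
\end{equation}

For the vacation period, we associate with a sequence $(K_n)_{n\ge1}$ the quantities
\[
V(0,0)=K_1,\qquad V(n,0)=\tilde K_n\quad(n\ge1),\qquad \psi_n=pV(n,0)^+ .
\]

\begin{lemma}\label{lem:K}
For each $R\ge0$ there are $g\in[0,pR]$ and a strictly decreasing sequence $(K_n)_{n\ge1}$, both depending continuously on $R$, such that $\psi_0=g$, $K_1\le R$, $K_n\le\Delta_n$, and, with $K_0=R$,
\begin{equation}\label{eq:K}
\beta(\Delta_n-K_n)+\nu(K_{n-1}-K_n)=1+\psi_{n-1}-\psi_n,\qquad n\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $g\ge0$ for the moment. Let $X$ be the set of nonincreasing sequences $(K_n)_{n\ge1}$ for which $K_n+n/\mu$ is bounded. It is complete in the supremum distance and contains $\Delta$. Define
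\begin{gather*}
H_1(K)=\nu\max\{R,K_1\}+\bar\nu K_1-\psi_0+\psi_1,\qquad
H_n(K)=\tilde K_{n-1}-\psi_{n-1}+\psi_n\quad(n\ge2),\\
(TK)_n=\frac{\beta\Delta_n-1+K_n+H_n(K)}{2+\beta}.
\end{gather*}
The function $v\mapsto v-pv^+$ is increasing. It follows that $T$ preserves order, and that $H_n(K)\ge V(n,0)\ge H_{n+1}(K)$ for $K\in X$. Thus $TK$ is strictly decreasing. Since $H_n(K)-K_n$ is bounded, $TK\in X$.

Adding a constant $c\ge0$ to $K\in X$ does not decrease $\psi_{n-1}-\psi_n$, because $v^+$ is convex. Hence $T(K+c)\le TK+2c/(2+\beta)$. Together with order preservation, this makes $T$ a contraction of modulus $2/(2+\beta)$, as in Blackwell \cite{Blackwell}. Its fixed point $K$ is strictly decreasing in $n$ and continuous in $(R,g)$. It is nonincreasing in $g$, because $\Delta$ is.

Let $g_0\ge0$ be the unique solution of $g=p\Delta_1^+$. At $g=g_0$ we have $\varphi_1\le g_0$ by \eqref{eq:V1}, so $\Delta_1<R$ by \eqref{eq:Delta}. Hence $g_0\le pR$. We claim that $H_n(\Delta)\le\Delta_n+1$ whenever $g\le g_0$. For $n\ge2$, the inequalities $\tilde\Delta_i\le V(i,1)$ give
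\[
H_n(\Delta)\le V(n-1,1)-\varphi_{n-1}+\varphi_n=\Delta_n+1 .
\]
For $n=1$ we have $H_1(\Delta)\le\Delta_1+\nu(R-\Delta_1)^+-p\Delta_1^++\varphi_1$. This is at most $\Delta_1$ if $\Delta_1\ge R$. Otherwise, since $g\le p\Delta_1^+$, it is at most $\Delta_1+\mu(R-\Delta_1)-g+\varphi_1=\Delta_1+1$. The claim shows that $T\Delta\le\Delta$, and hence $K\le\Delta$, for $g\le g_0$.

Finally, $g-pK_1^+$ is jointly continuous in $(R,g)$ and strictly increasing in $g$. It is nonpositive at $0$ and nonnegative at $g_0$. We take $g$ to be its unique zero, which is continuous in $R$. Then $pK_1\le g\le pR$, so $K_1\le R$, and the equation $K=TK$ becomes \eqref{eq:K}.
\end{proof}

From now on $g$, $K$, $\Delta$ and $V$ are those of Lemma~\ref{lem:K}, with reward $R/C$. Summing \eqref{eq:K}, we get
\begin{equation}\label{eq:sum}
g=\psi_n+\nu(R-K_n)+\sum_{i=1}^n\big(\beta(\Delta_i-K_i)-1\big),\qquad n\ge1 .
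\end{equation}

\begin{theorem}\label{th:opt}
In the observable queue, the maximal social benefit over all admission policies is $Cg$. It is attained by admitting at $(n,j)$ exactly when $n\le n^*(j)$, where
\[
n^*(0)=\max\{n\ge0:V(n,0)\ge0\},\qquad n^*(1)=\lfloor\mu R/C-g-\bar\mu\rfloor^+ .
\]
These thresholds satisfy $n^*(0)\le n^*(1)\le n_e(1)$. The vacation threshold of any optimal threshold strategy is $n^*(0)$, or possibly $n^*(0)-1$ when $n^*(0)\ge0$ and $V(n^*(0),0)=0$.
\end{theorem}

\begin{proof}
The expected net reward in a slot is $f(0,0)=0$, $f(n,0)=\nu R-n$ or $f(n,1)=\mu R-n$, where $n\ge1$. Put
\[
h(n,1)=\sum_{i=1}^n\Delta_i,\qquad h(n,0)=\sum_{i=1}^n\big((1+\beta)K_i-\beta\Delta_i\big),
\]
so that $\bar\theta h(n,0)+\theta h(n,1)=\sum_{i=1}^nK_i$. Suppose that an arrival in state $x$ is admitted with probability $q$, and let $x'$ be the next state. By \eqref{eq:Delta}, \eqref{eq:V1}, \eqref{eq:sum} and $\psi_0=g$,
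\begin{equation}\label{eq:acoe}
f(x)+E[h(x')]-h(x)=g-p\big(V(x)^+-qV(x)\big)\le g .
\end{equation}

To obtain a bounded function, choose an integer $N>A^+$ and let $\hat h(n,j)=h(\min\{n,N\},j)$. The inequality $f(x)+E[\hat h(x')]-\hat h(x)\le g$ follows from \eqref{eq:acoe} when $n<N$, and when $n=N$ and nobody is admitted. In the other cases the next level is at least $N$. The left side is then at most $\mu R-N<g$ for $j=1$. For $j=0$ it is at most
\[
\nu R-N+\beta\sum_{i=1}^N(\Delta_i-K_i)=g-\psi_N+\nu K_N\le g,
\]
because $K_N\le\Delta_N<0$. Summing over slots and taking expectations shows that no policy has social benefit above $g$.

For a strategy as in Theorem~\ref{th:stat}, averaging \eqref{eq:acoe} gives
\[
U_s(q)=g-p\sum_x\pi_x\big(V(x)^+-q(x)V(x)\big).
\]
So admitting exactly when $V\ge0$ is optimal. Now $V(n,0)$ is strictly decreasing, and $V(n,0)\le\tilde\Delta_n\le V(n,1)$ for $n\ge1$. With \eqref{eq:V1} and $g\ge0$, this gives the stated thresholds and their order.

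Under a strategy with vacation threshold $m$, the states $(n,0)$ with $n\le m+1$ have positive probability. Optimality therefore requires $V(m+1,0)\le0$, and also $V(m,0)\ge0$ if $m\ge0$. This proves the last assertion.
\end{proof}

\section{The comparison of the vacation thresholds}

It remains to compare $n^*(0)$ with $n_e(0)$. Call a reward \emph{critical for $m$} if $V(m,0)=0$. The function $V(m,0)$ is continuous in $R$, and it is negative at $R=0$, where $K_n\le\Delta_n=-n/\mu$. Hence
\begin{equation}\label{eq:red}
\text{if $n^*(0)=m\ge0$ at the reward $R$, then some $R'\le R$ is critical for $m$.}
\end{equation}
So we need lower bounds for critical rewards.

Let $R$ be critical for $m\ge1$, and put $D=K_m-K_{m+1}>0$ and $\zeta=A-m-\bar\nu$. Since $V(m,1)\ge V(m,0)=0$, we have $A\ge m+\bar\mu$. Thus
\begin{equation}\label{eq:basic}
K_m=\bar\nu D,\quad K_{m+1}=-\nu D,\quad g=pK_1,\quad \zeta\ge\nu-\mu,\quad
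\mu\tilde\Delta_m=\zeta+\tilde\varphi_m .
\end{equation}
By \eqref{eq:W}, a selfish customer joins at $(m,0)$ exactly when
\begin{equation}\label{eq:Gamma}
\Gamma:=\mu\big(R-W(m,0)\big)=g+\zeta-\tilde e_m
\end{equation}
is nonnegative.

We first make \eqref{eq:K} linear by changing the end values of $K$. Set
\[
k_0=\frac{R-g}{\bar p},\qquad k_n=K_n\quad(1\le n\le m+1),\qquad k_{m+2}=\frac{\nu^2D}{\bar\nu},
\qquad d_n=k_{n-1}-k_n .
\]
Then $\tilde k_m=\tilde k_{m+1}=0$, $\bar pd_1=R-K_1$, $d_{m+1}=D$ and $d_{m+2}=-\nu D/\bar\nu$. Also $\psi_n=p\tilde k_n$ for $1\le n\le m+1$, and $\psi_0-\psi_1=p\bar\nu d_2$. In terms of the operator
\[
(Mf)_n=\beta f_n+\bar p\nu(f_n-f_{n-1})+p\bar\nu(f_n-f_{n+1}),
\]
equation \eqref{eq:K} therefore reads
\begin{equation}\label{eq:Mk}
(Mk)_n=\beta\Delta_n-1,\qquad 1\le n\le m+1 .
\end{equation}

Next we eliminate $\Delta$. By \eqref{eq:Delta} and \eqref{eq:V1}, $\bar p\mu\Delta_n-p\bar\mu\Delta_{n+1}=A-n$ for $1\le n\le m$. We measure the failure of $k$ to satisfy the same relation by
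\[
z_n=A-n-\bar p\mu k_n+p\bar\mu k_{n+1}\quad(0\le n\le m+1),\qquad c_n=z_n-z_{n-1}.
\]
Then $z_0=A-\mu(R-g)+\bar\mu g=0$ and $\tilde z_m=\zeta$. Since $M$ has constant coefficients, \eqref{eq:Mk} gives, for $1\le n\le m$,
\[
(Mz)_n=\big(\beta(A-n)+p-\nu\big)-\big(\beta(A-n)-(\mu-p)\big)=\mu-\nu .
\]
Equivalently,
\begin{equation}\label{eq:z}
sz_n-\nu z_{n-1}=\mu-\nu+p\tilde c_n,\qquad 1\le n\le m .
\end{equation}
Directly from the definitions,
\begin{equation}\label{eq:cd}
1+c_n=\bar p\mu d_n-p\bar\mu d_{n+1},\qquad
1+c_{m+1}=\mu D\Big(1-\frac{\rho(\mu-\nu)}{\bar\nu}\Big)\ge\bar p\mu D .
\end{equation}

Finally we record the conditions at the threshold. Equation \eqref{eq:K} at $n=m+1$ is
\begin{equation}\label{eq:T0}
\beta\Delta_{m+1}+(1+\beta)\nu D=1 .
\end{equation}
Since $\mu\Delta_{m+1}=\zeta-\nu+\varphi_{m+1}$, it can be written as
\begin{equation}\label{eq:T1}
\beta(\zeta+\varphi_{m+1})+(1+\beta)\nu(\mu D-1)=\mu-\nu .
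\end{equation}
Averaging \eqref{eq:Mk} at $m$ and $m+1$ with weights $\nu$ and $\bar\nu$ gives $\beta\tilde\Delta_m+\bar p\nu\tilde k_{m-1}=1$. The same average of \eqref{eq:cd} gives $1+\tilde c_m=\bar p\mu\tilde k_{m-1}$. Hence
\begin{equation}\label{eq:T2}
\beta(\zeta+\tilde\varphi_m)+\nu\tilde c_m=\mu-\nu .
\end{equation}
Also $sz_{m+1}-\nu z_m=\beta\zeta+(1+\beta)\nu c_{m+1}$, so \eqref{eq:cd} and \eqref{eq:T1} yield
\begin{equation}\label{eq:J}
J:=sz_{m+1}-\nu z_m-(\mu-\nu)=-\beta\varphi_{m+1}-\frac{(1+\beta)\nu p(\mu-\nu)D}{\bar\nu}<0 .
\end{equation}

\begin{lemma}\label{lem:crit}
Let $R$ be critical for $m\ge1$.
\begin{enumerate}
\item[(a)] $c_1>0$ and $c_1\ge\dots\ge c_{m+1}$.
\item[(b)] $d_1\ge\dots\ge d_{m+1}=D$, and $d_n\ge D+\alpha d_{n+1}$ for $1\le n\le m$.
\item[(c)] With $\chi=\nu+\bar\nu\sigma\in(0,1)$,
\begin{equation}\label{eq:G}
\Gamma\ge p(m-\mu)D+\frac{\chi p}{s}\sum_{n=1}^m\sigma^{m-n}\tilde c_n-\frac{\beta\varphi_{m+1}}{s}.
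\end{equation}
\item[(d)] If $\tilde c_m\ge0$, then $\Gamma\ge\rho(m-\mu-\kappa)$. If $\tilde c_m<0$, then $\zeta+\tilde\varphi_m>e_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The equation $Mz=\mu-\nu$ says that $p\bar\nu c_{n+1}=\beta z_n+\bar p\nu c_n-(\mu-\nu)$. If $c_1\le0$, induction gives $z_n\le0$ and $p\bar\nu c_{n+1}\le\nu-\mu$ for $1\le n\le m$. Then $\zeta=z_m+\bar\nu c_{m+1}<\nu-\mu$, contrary to \eqref{eq:basic}. So $c_1>0$.

The characteristic polynomial $p\bar\nu\xi^2-(\beta+\bar p\nu+p\bar\nu)\xi+\bar p\nu$ takes the values $\bar p\nu$, $-p\chi(1-\sigma)$ and $-\beta$ at $0$, $\sigma$ and $1$. Its roots thus satisfy $0<\xi_1<\sigma<1<\xi_2$, and
\[
e_\infty-z_n=B_1\xi_1^n+B_2\xi_2^n\quad(0\le n\le m+1),\qquad B_1+B_2=e_\infty>0 .
\]
If $B_1\le0$, then $B_2>0$ and $z$ is decreasing, contrary to $c_1>0$. So $B_1>0$. Since
\[
J=s\big(B_1\xi_1^m(\sigma-\xi_1)+B_2\xi_2^m(\sigma-\xi_2)\big)<0,
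\]
also $B_2>0$. Hence $z$ is concave.

(b) By \eqref{eq:cd}, $\bar p\mu(d_n-d_{n+1})=c_n-c_{n+1}+p\bar\mu(d_{n+1}-d_{n+2})$ for $n\le m$. Since $d_{m+1}>d_{m+2}$, backward induction gives the first claim. The second follows from \eqref{eq:cd} and $1+c_n\ge1+c_{m+1}\ge\bar p\mu D$.

(c) Subtracting the recursion in \eqref{eq:e} from \eqref{eq:z} and \eqref{eq:J}, we get
\[
z_m-e_m=\frac ps\sum_{n=1}^m\sigma^{m-n}\tilde c_n,\qquad
\zeta-\tilde e_m=\chi(z_m-e_m)+\frac{\bar\nu J}{s}.
\]
Since $(1+\beta)\nu/s=\chi<1$, we have $\bar\nu J/s\ge-\beta\varphi_{m+1}/s-p(\mu-\nu)D$. By (b),
\begin{equation}\label{eq:K1}
K_1=d_2+\dots+d_m+\bar\nu D\ge(m-\nu)D .
\end{equation}
Substituting these relations and $g=pK_1$ into \eqref{eq:Gamma} gives \eqref{eq:G}.

(d) The second claim is immediate from \eqref{eq:T2}. Suppose that $\tilde c_m\ge0$. Then all $\tilde c_n$ in \eqref{eq:G} are nonnegative by (a). Comparing \eqref{eq:T1} with \eqref{eq:T2} and using $\tilde\varphi_m\ge\varphi_{m+1}$ gives $\mu D\ge1$. By \eqref{eq:T0}, $\beta\Delta_{m+1}\le1-\nu/\mu$, so $\beta\varphi_{m+1}/s\le\rho\kappa$ by \eqref{eq:V1}. Now apply \eqref{eq:G}.
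\end{proof}

\begin{theorem}\label{th:iff}
Consider the observable queue with given $0<\nu<\mu<1$ and $0<\theta<1$. The inequality $n^*(0)\le n_e(0)$ holds for all $p$, $R$ and $C$ if and only if $W(0,0)\le W(1,1)$, that is,
\begin{equation}\label{eq:cond}
\mu-\nu\le(1-\mu)\Big(\nu+\frac{\theta}{1-\theta}\Big).
\end{equation}
If \eqref{eq:cond} fails, then for every $p$ there is an open interval of values of $R/C$ on which the equilibrium social benefit is zero and the optimal one is positive.
\end{theorem}

\begin{proof}
By \eqref{eq:W}, both forms of the condition mean $\kappa\le\bar\mu$.

Suppose that it fails, and consider the strategy that admits only at $(0,0)$ and $(1,1)$. At $R=W(0,0)$ its benefit \eqref{eq:Us} is $p\pi_{11}(W(0,0)-W(1,1))$, which is positive by Theorem~\ref{th:stat}. It remains positive for slightly smaller $R$. For such $R$ we have $n_e(0)=-1$, whereas $g>0$ and hence $n^*(0)\ge0$.

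Now assume that $\kappa\le\bar\mu$. By \eqref{eq:red}, it suffices to show that a reward $R$ critical for $m$ satisfies $R\ge W(m,0)$.

If $m=0$, then $g=0$ and all $\psi_n$ vanish. If we had $R<W(0,0)\le W(1,1)$, then $A<1+\bar\mu$ and $\Delta_1=R-1/\mu$. Equation \eqref{eq:K} at $n=1$ would give $K_1=R-W(0,0)<0$, a contradiction.

For $m\ge1$ we prove $\Gamma\ge0$ in three cases.

\emph{Case 1: $\tilde c_m\ge0$.} Lemma~\ref{lem:crit}(d) gives $\Gamma\ge\rho(\bar\mu-\kappa)\ge0$.

\emph{Case 2: $\varphi_{m+1}=0$.} If $\mu D\le1$, then $\zeta\ge e_\infty$ by \eqref{eq:T1}, and so $\Gamma\ge0$. If $\mu D>1$, then \eqref{eq:cd} and Lemma~\ref{lem:crit}(a) give $c_n\ge-\rho(\mu-\nu)/\bar\nu$ for all $n\le m+1$. As $c_1>0$, we also have $\tilde c_1\ge-\rho(\mu-\nu)$. By \eqref{eq:G} and $\kappa\le\bar\mu<\bar\nu$,
\[
\Gamma\ge\rho(m-\mu)-\rho\kappa\Big(1+\frac{m-1}{\bar\nu}\Big)\ge0 .
\]

\emph{Case 3: $\tilde c_m<0$ and $\varphi_{m+1}>0$.} Here $A>m+1+\bar\mu$, so $\zeta>\bar\mu$. Put $r=\min\{\rho,1\}$ and $a=r\kappa<1$. For $n=m,m+1$ we have $\varphi_n=pV(n,1)\le p(\Delta_n-\bar\mu/\mu)$. Averaging gives
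\[
\tilde\varphi_m\le r(\zeta+\tilde\varphi_m-\bar\mu)
\]
when $\rho\le1$, and the same inequality follows from $\zeta>\bar\mu$ when $\rho>1$. With Lemma~\ref{lem:crit}(d), this gives $\zeta-\bar\mu\ge(1-r)(\tilde e_m-\bar\mu)$. Hence
\[
\tilde e_m-\zeta\le r(\tilde e_m-\bar\mu)\le r(\tilde e_m-\kappa)\le a\sigma(m-\nu).
\]
Suppose that $\Gamma<0$. Then
\begin{equation}\label{eq:small}
g<a\sigma m,\qquad \mu K_1=g/\rho<\kappa(m-\nu).
\end{equation}
We derive incompatible lower and upper bounds for $D$.

For $1\le n\le m$, Lemma~\ref{lem:crit}(b), \eqref{eq:K1} and \eqref{eq:small} give
\[
\frac{K_n-K_{m+1}}{m+1-n}\le\frac{K_1+\nu D}{m}\le\frac{K_1}{m-\nu}<\frac1\mu
\le\frac{\Delta_n-\Delta_{m+1}}{m+1-n}.
\]
So $\beta(\Delta_n-K_n)\ge\beta(\Delta_{m+1}-K_{m+1})=1-\nu D$. Equation \eqref{eq:sum} at $n=m$ now gives $g\ge\nu(R-(m+1)D)$. Since $\mu R=A+g$, this is the same as $\kappa g\ge\sigma(A-(m+1)\mu D)$. Using \eqref{eq:small} and $A>m+1+\bar\mu\ge\kappa(m+2)$, we get
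\begin{equation}\label{eq:Dlow}
(m+1)\mu D>\kappa(m+2-am).
\end{equation}

On the other hand, $a\le\rho\bar\mu\le\alpha$, so $d_n\ge D[m+2-n]_a$ by Lemma~\ref{lem:crit}(b). Let $S=\sum_{i=1}^m[i]_a\ge m$. Then $K_1\ge D(S-\nu)\ge DS(m-\nu)/m$, and \eqref{eq:small} gives $\mu D<\kappa m/S$. Together with \eqref{eq:Dlow}, this yields
\[
m(m+1)>(m+2-am)S=m(1-a)S+2S .
\]
But $(1-a)S=m+1-[m+1]_a$, and
\[
2S=\sum_{i=1}^m\big([i]_a+[m+1-i]_a\big)\ge m[m+1]_a .
\]
Thus $m(1-a)S+2S\ge m(m+1)$, a contradiction.
\end{proof}

In particular, Naor's inequality holds in both phases for all $p,\theta,R,C$ if and only if $\nu\ge\mu/(2-\mu)$. For an example of failure, take $p=\mu=1/2$, $\nu=1/10$, $\theta=1/11$, $R=5$ and $C=1$. Then $W(0,0)=6$, so in equilibrium nobody enters the empty system. Admitting only at $(0,0)$ and $(1,1)$ gives $\pi_{00}=\pi_{11}=1/5$ and social benefit $1/10$.

This reversal occurs at the empty state. We next determine whether a reversal can occur when the thresholds are large, and how large it can be.

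\begin{theorem}\label{th:large}
Consider the observable queue with given $0<\nu<\mu<1$, and let
\[
\Lambda=(\sqrt2-1)\,\frac{\mu-\nu}{\nu}.
\]
There is a constant $B$, depending only on $\mu$ and $\nu$, with the following properties.
\begin{enumerate}
\item[(a)] If $\nu/\mu>1-1/\sqrt2$, that is $\Lambda<1$, then $n^*(0)\le n_e(0)$ for all $p$ and $\theta$ whenever $R/C\ge B$.
\item[(b)] If $\Lambda\ge1$, then for all $p,\theta,R,C$,
\[
n^*(0)\le\Lambda\,n_e(0)+B\big(1+\sqrt{R/C}\big).
\]
\item[(c)] If $\Lambda\ge1$, there is a sequence of parameters $(p,\theta,R/C)$ with $p<\mu$ along which $n_e(0)\to\infty$ and $n^*(0)/n_e(0)\to\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, the implied constants and the meaning of ``large $m$'' depend only on $\mu$ and $\nu$. Let $\Lambda_1=\max\{1,\Lambda\}$ and
\[
w(y)=\frac{y+e_\infty\big(1-\exp(-\beta y/\nu)\big)}{\mu},\qquad y\ge0 .
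\]
Then $1/\mu\le w'\le1/\nu$. Since $\sigma\ge\exp(-\beta/\nu)$, we have $W(n,0)\le t_{n+1}\le w(n+1)$. The main step is the following claim: if $m$ is large, $R$ is critical for $m$, and $R<W(m,0)$, then
\begin{equation}\label{eq:claim}
(\mu-\nu)\big(R-w(m/\Lambda_1)\big)\ge\delta m-O(\sqrt m),
\end{equation}
where $\delta=\delta(\mu,\nu)\ge0$, and $\delta>0$ if $\Lambda<1$.

Under these hypotheses $R\le(m+1)/\nu$ and $\Gamma<0$. Since $\kappa\le(\mu-\nu)/\nu$ and $m$ is large, Lemma~\ref{lem:crit}(d) forces $\tilde c_m<0$, and hence $\mu\tilde\Delta_m>e_\infty$. Since $\Delta_m>0$ and $\Delta_{m+1}\ge(A-m-1)/\mu\ge-1$, \eqref{eq:V1} gives $\tilde\varphi_m\le p(\tilde\Delta_m+1)$. Thus
\begin{equation}\label{eq:zeta}
\zeta\ge(1-\rho)e_\infty-p\qquad\text{if }p<\mu .
\end{equation}
By Lemma~\ref{lem:crit}(b), $d_{n+1}\le(K_1-K_{n+1})/n\le R/n$ for $1\le n<m$. Put $\ell=\lceil\sqrt m\,\rceil$, so that $d_{\ell+1}=O(\sqrt m)$. We distinguish three ranges of $p$.

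\emph{Case 1: $p\le\nu$.} By \eqref{eq:Mk} and $K\le\Delta$, for $n\le\ell$ we have $\bar p\nu d_n\le1+p\bar\nu d_{n+1}$, and so $d_n\le d_{n+1}+1/(\nu\bar\nu)$. Hence $R-K_1=\bar pd_1=O(\sqrt m)$ and $g\ge pR-O(p\sqrt m)$. Inserting this and \eqref{eq:zeta} into $\mu R=m+\bar\nu+\zeta+g$, we obtain
\[
(1-\rho)(\mu R-m-\bar\nu-e_\infty)\ge\rho m-O(p\sqrt m)>0
\]
for large $m$. This contradicts $\Gamma<0$, so the case does not occur.

For $p>\nu$, we apply \eqref{eq:sum} at $n=\ell$, using $K\le\Delta$ and $\psi_\ell=pK_\ell-p\bar\nu d_{\ell+1}$. This gives
\begin{equation}\label{eq:Rlow}
(\mu-\nu)R=A+g-\nu R\ge A+(p-\nu)K_\ell-O(\sqrt m).
\end{equation}
Put
\[
\lambda=\frac{\nu}{\mu-\nu},\qquad \gamma=\lambda\Lambda_1=\max\{\lambda,\sqrt2-1\},\qquad
x=\frac m{e_\infty},\qquad u=\frac x\gamma .
\]
Then
\begin{equation}\label{eq:F}
F:=(\mu-\nu)\,w(m/\Lambda_1)=e_\infty\,\frac{\lambda u+1-\exp(-u)}{1+\lambda}.
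\end{equation}
We will use the inequalities
\begin{equation}\label{eq:elem}
1-\exp(-u)\le\frac{2u}{2+u}\le\frac u6+\frac34 .
\end{equation}
The first is equivalent to $\tanh(u/2)\le u/2$, and the second to $2u^2-11u+18\ge0$.

\emph{Case 2: $\nu<p\le\nu+(\mu-\nu)/4$.} Here $1-\rho\ge3/(4(1+\lambda))$. By \eqref{eq:zeta}, \eqref{eq:F} and \eqref{eq:elem},
\[
A-F\ge m\Big(1-\frac{\lambda+1/6}{\gamma(1+\lambda)}\Big)-1 .
\]
For both possible values of $\gamma$ we have $\gamma(1+\lambda)-\lambda\ge\gamma^2\ge3-2\sqrt2>1/6$. So the coefficient of $m$ is positive, and \eqref{eq:Rlow} gives \eqref{eq:claim}.

\emph{Case 3: $p>\nu+(\mu-\nu)/4$.} For $1\le n<m$, summing \eqref{eq:K} from $n+1$ to $m$ gives
\begin{equation}\label{eq:Q}
Q_n:=\sum_{i=n+1}^m(\beta\Delta_i-1)=(p-\nu)K_n+\beta\sum_{i=n+1}^mK_i-\bar\nu(pd_{n+1}-\nu D).
\end{equation}
Here $0\le pd_{n+1}-\nu D\le R/n$. With $n_0=m-\ell$, it follows that
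\[
\ell(\beta\Delta_{n_0}-1)\ge Q_{n_0}\ge-R/n_0=-O(1).
\]
Thus $\beta\Delta_{n_0}\ge1-\eta$, where $\eta=R/(n_0\ell)=O(m^{-1/2})$. Let $Y=A-n_0>0$. Convexity of $\Delta$ and $\Delta_A=0$ give
\[
\beta\Delta_i\ge(1-\eta)\Big(1+\frac{n_0-i}{Y}\Big),\qquad i\le n_0 .
\]
Summing over $\ell<i\le n_0$ and adding $Q_{n_0}$, we get
\[
Q_\ell\ge\frac{m_1^2}{2Y}-O(\sqrt m),\qquad m_1:=\sqrt{1-\eta}\,(n_0-\ell-1)=m-O(\sqrt m).
\]
By Lemma~\ref{lem:crit}(b), $K$ is convex on $\{1,\dots,m+1\}$. As $K_{m+1}<0$, this implies $\sum_{i=\ell+1}^mK_i\le mK_\ell/2$. Since $\beta m/2\le2x(p-\nu)$, \eqref{eq:Q} gives $Q_\ell\le(1+2x)(p-\nu)K_\ell$. We insert the two bounds for $Q_\ell$ into \eqref{eq:Rlow}, minimize over $Y>0$, and use $\sqrt{1+2x}\le1+x$:
\begin{equation}\label{eq:heavy}
(\mu-\nu)R\ge n_0+Y+\frac{m_1^2}{2Y(1+2x)}-O(\sqrt m)
\ge m\Big(1+\frac{\sqrt2}{1+x}\Big)-O(\sqrt m).
\end{equation}
The right side of \eqref{eq:F} does not decrease when $\lambda$ is replaced by $\gamma$, because $u\ge1-\exp(-u)$. Moreover $2u/(2+u)=x/(\gamma+x/2)\le(1+\sqrt2)x/(1+x)$. Therefore
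\[
F\le\frac{m}{1+\gamma}\Big(1+\frac{1+\sqrt2}{1+x}\Big)
\le\frac{\sqrt2}{1+\gamma}\,m\Big(1+\frac{\sqrt2}{1+x}\Big).
\]
With \eqref{eq:heavy}, this gives \eqref{eq:claim} with coefficient $1-\sqrt2/(1+\gamma)$. That coefficient is nonnegative, and it is positive if $\Lambda<1$. Taking for $\delta$ the smaller of the coefficients in Cases 2 and 3 proves the claim.

Now let $R$ be arbitrary and $m=n^*(0)$. If $m$ is large, then \eqref{eq:red} and the claim show that either $n_e(0)\ge m$, or \eqref{eq:claim} holds for $R$ itself. When $\Lambda<1$, the second alternative gives $R\ge w(m+1)\ge W(m,0)$ for large $m$, so again $n_e(0)\ge m$. The remaining values of $m$ are bounded, and by \eqref{eq:nebounds} they are below $n_e(0)$ once $R$ is large. This proves (a). When $\Lambda\ge1$, both alternatives give $n_e(0)\ge m/\Lambda-O(\sqrt m)$, because $w'\ge1/\mu$ and $W(n,0)\le w(n+1)$. Since $m\le n_e(1)\le\mu R$, this proves (b), the bounded values of $m$ being absorbed into $B$.

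For (c), let $m\to\infty$ and choose
\[
\varepsilon=m^{-1/2},\qquad p=\mu-\varepsilon,\qquad \beta=\sqrt2\,\varepsilon/m .
\]
Whenever $V(m,0)\le0$, equation \eqref{eq:K} at $n=m+1$ gives $\beta\Delta_{m+1}<1$. Since $g\le pR$, we also have $\mu\Delta_{m+1}\ge\varepsilon R-m-1$. So $V(m,0)>0$ for all sufficiently large $R$, and a critical reward exists. Take $R$ critical for $m$. Then $n^*(0)=m$ and $\beta\Delta_{m+1}<1$.

By \eqref{eq:V1} and convexity, $\varphi_n-\varphi_{n+1}\le p(\Delta_n-\Delta_{n+1})$. So \eqref{eq:Delta} gives $\Delta_n-\Delta_{n+1}\le1/\varepsilon$. Consequently
\[
A-m-1\le\mu\Delta_{m+1}-pV(m+1,1)\le\varepsilon\Delta_{m+1}+\frac1\varepsilon
\le\frac m{\sqrt2}+\sqrt m ,
\]
and, by \eqref{eq:sum} at $n=m$,
\[
g-\nu R\le\sum_{i=1}^m(\beta\Delta_i-1)\le\frac\beta\varepsilon\cdot\frac{m(m+1)}2=\frac{m+1}{\sqrt2}.
\]
Adding these bounds gives $(\mu-\nu)R\le(1+\sqrt2)m+O(\sqrt m)$. Also $\mu R\ge m$. By \eqref{eq:nebounds}, $n=n_e(0)$ tends to infinity and is $O(m)$. Hence $\beta n\to0$, $\sigma^n\to1$ and $\kappa\to(\mu-\nu)/\nu$, so that
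\[
R\ge t_n\ge\frac{n(1+\kappa\sigma^n)}{\mu}=(1-o(1))\,\frac n\nu .
\]
It follows that $\liminf n^*(0)/n_e(0)\ge(\mu-\nu)/((1+\sqrt2)\nu)=\Lambda$. Part (b) gives the matching upper limit.
\end{proof}

By the last assertion of Theorem~\ref{th:opt}, the limit in (c) does not depend on how the planner breaks ties. Since $\Lambda\to\infty$ as $\nu/\mu\to0$, the optimal vacation threshold can exceed the equilibrium one by an arbitrarily large factor, even when both are large and $p<\mu$.

\section{Conclusions}

For the observable $Geo/Geo/1$ queue with multiple working vacations and $\nu<\mu$, we have shown that a threshold strategy is socially optimal among all admission policies. Naor's inequality always holds in the regular busy period. In the vacation period there are three regimes. If $\nu/\mu\ge1/(2-\mu)$, it holds for all values of the other parameters. If $1-1/\sqrt2<\nu/\mu<1/(2-\mu)$, it can fail, but only for bounded $R/C$. If $\nu/\mu<1-1/\sqrt2$, it can fail for arbitrarily large thresholds, and the asymptotic worst-case factor is $(\sqrt2-1)(\mu-\nu)/\nu$.

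Some questions remain. At $\nu/\mu=1-1/\sqrt2$ the asymptotic factor is one, but we have not decided whether the inequality holds exactly for large $R/C$. It would also be of interest to find corresponding criteria for the partially observable queue and for non-geometric vacation times.

\begin{thebibliography}{99}

\bibitem{Naor} P. Naor, The regulation of queue size by levying tolls, Econometrica 37 (1969) 15--24.

\bibitem{Yechiali} U. Yechiali, On optimal balking rules and toll charges in the $GI/M/1$ queuing process, Oper. Res. 19 (1971) 349--370.

\bibitem{LS} S.A. Lippman, S. Stidham, Individual versus social optimization in exponential congestion systems, Oper. Res. 25 (1977) 233--247.

\bibitem{Stidham} S. Stidham, Optimal control of admission to a queueing system, IEEE Trans. Automat. Control 30 (1985) 705--713.

\bibitem{HS} R. Hassin, R.I. Snitkovsky, Social and monopoly optimization in observable queues, Oper. Res. 68 (2020) 1178--1198.

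\bibitem{HH} R. Hassin, M. Haviv, To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems, Kluwer, Boston, 2003.

\bibitem{SF} L.D. Servi, S.G. Finn, $M/M/1$ queues with working vacations ($M/M/1/WV$), Perform. Eval. 50 (2002) 41--52.

\bibitem{TML} N. Tian, Z. Ma, M. Liu, The discrete time $Geom/Geom/1$ queue with multiple working vacations, Appl. Math. Model. 32 (2008) 2941--2953.

\bibitem{BE} A. Burnetas, A. Economou, Equilibrium customer strategies in a single server Markovian queue with setup times, Queueing Syst. 56 (2007) 213--228.

\bibitem{GH} P. Guo, R. Hassin, Strategic behavior and social optimization in Markovian vacation queues, Oper. Res. 59 (2011) 986--997.

\bibitem{ZWL} F. Zhang, J. Wang, B. Liu, Equilibrium balking strategies in Markovian queues with working vacations, Appl. Math. Model. 37 (2013) 8264--8282.

\bibitem{SL} W. Sun, S. Li, Equilibrium and optimal behavior of customers in Markovian queues with multiple working vacations, TOP 22 (2014) 694--715.

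\bibitem{AY} K. Avrachenkov, U. Yechiali, Equilibrium joining strategies for queues in two-phase random environment, arXiv:2609.32345, 2026.

\bibitem{YHWL} B. Yang, Z. Hou, J. Wu, Z. Liu, Analysis of the equilibrium strategies in the $Geo/Geo/1$ queue with multiple working vacations, arXiv:1404.6758, 2014.

\bibitem{YA} M. Yu, A.S. Alfa, Strategic queueing behavior for individual and social optimization in managing discrete time working vacation queue with Bernoulli interruption schedule, Comput. Oper. Res. 73 (2016) 43--55.

\bibitem{Blackwell} D. Blackwell, Discounted dynamic programming, Ann. Math. Statist. 36 (1965) 226--235.

\end{thebibliography}

\end{document}
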